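# An Approximate Integrality Theorem for the Stochastic Network Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistage stochastic flow problems on acyclic networks with $K$ scenarios and nonnegative integral supplies. We show that, for $0<\varepsilon\le1$, any fractional flow $f$ can be rounded to an integral nonanticipative flow of no greater cost that differs from $f$ on each edge $e$ by at most $\varepsilon f_e+O(\varepsilon^{-1}\log(2K/\varepsilon))$. Capacities may be exceeded by this amount. The bound depends on neither the size of the network nor the time horizon, and the rounding takes expected polynomial time. The additive term is optimal up to a constant factor when $K$ is large and $K^{-1/5}\le\varepsilon\le1/4$. A purely additive bound is impossible even for three scenarios. When every node has an uncapacitated outgoing edge and the capacities are integral, it follows that the linear relaxation approximates the convex hull of integral solutions within a scaling factor that depends only on $K$. The factor is $1-\varepsilon$ if all capacities are at least a constant times $\varepsilon^{-2}\log(4K/\varepsilon)$.

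**Key words.** network flow, stochastic integer programming, F-graphs, integrality gap, rounding, local lemma

**AMS subject classifications.** 90C15, 90C35, 90C10, 68W20

## 1. Background, contributions, and layout

In a deterministic network with integral supplies, every fractional flow can be replaced by an integral flow of no greater cost that differs from it by less than one unit on each edge. This integrality theorem fails when decisions must be made before the future is known. Estes and Ball [8] formulated the resulting stochastic problem as a flow problem on a directed hypergraph. They proved that finding an optimal integral flow is NP-hard, even if each node has an uncapacitated outgoing edge. Under the same assumption, they showed that every nonredundant inequality of the formulation defines a facet of the convex hull of integral solutions. Their study was prompted by ground-holding models whose linear relaxations are very strong in computations [7].

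Facet results do not say how far a fractional solution can be from an integral one. That distance is the subject of this paper. We ask what remains of the integrality theorem when there are $K$ scenarios rather than one.

Exact integrality is known in special cases, including uncapacitated problems [10], a static ground-holding model [1], and certain totally unimodular stochastic programs [11, 19]. For general instances, one can decompose a flow into *compaths* [9], each of which routes one unit under all scenarios. Independent randomized rounding [17] of the compaths gives an error of $\varepsilon f_e+O(\varepsilon^{-1}\log|E|)$, where $E$ is the edge set. Methods based on the local lemma [13, 18] replace the dependence on $|E|$ by a dependence on the largest number of edges in a compath. That number can be of order $K$ times the length of a longest path. Both bounds therefore grow with the network even when $K=1$. The guarantees for rounding over general dynamic programs [2] also depend on the size of the instance. Proximity bounds for multistage integer programs [6] depend on the number of variables in a scenario. We know of no earlier bound for general stochastic networks that depends on $K$ alone.

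The closest size-independent results that we know of reduce gammoids to partition matroids [3, 12]. They give simple conditions under which a subset of the sources of an ordinary network can be routed to *some* of its sinks. In a multistage problem the sinks of one stage are the sources of the next, so we must also control which sinks are reached.

### 1.1. Contributions

Our main result, Theorem 4.4, applies to every acyclic stochastic network with $K$ scenarios and nonnegative integral supplies. For $0<\varepsilon\le1$, it rounds a flow $f$ to an integral flow $g$ of no greater cost with
$$|g_e-f_e|\le\varepsilon f_e+\frac C\varepsilon\log\frac{2K}\varepsilon\qquad\text{for every edge }e,$$
where $C$ is an absolute constant. Conservation of flow and nonanticipativity hold exactly. We deduce bounds on the strength of the formulation in [8] that are independent of the network. We also give a matching lower bound for large $K$ and $K^{-1/5}\le\varepsilon\le1/4$.

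The main new ingredient is Theorem 3.4, which concerns ordinary flows. It matches the sources of a flow to its sinks and specifies a sparse family of small sets of sources. Any selection of about half of each set can be routed to exactly the matched sinks, using about half of the original flow on every arc. The sparsity does not depend on the lengths of the paths.

Several tools are borrowed. Gradual rounding with the local lemma comes from [13]. Canceling cycles until the unsaturated arcs form a forest is classical, and it is used for a related purpose in [12]. Lemma 3.3 combines Euler-tour rounding [5] with the idea of clustering terminals in an undirected network [4]. Costs are handled by the argument of Swamy, Traub, Vargas Koch, and Zenklusen [20], which builds on [14].

### 1.2. Layout

Section 2 describes the model. Section 3 proves the result on ordinary flows, and section 4 uses it to round stochastic flows. Consequences for the linear relaxation appear in section 5 and lower bounds in section 6. Section 7 concludes. Logarithms are to base two, and we have not tried to optimize constants.

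## 2. Setting: Stochastic network flow problem

We follow the hypergraph formulation of [8]. An *F-graph* $H$ has finite sets $V$ of nodes and $E$ of edges. Each edge $e$ has an origin $o(e)\in V$ and a set $D(e)\subseteq V$ of destinations. It is a *delivery edge* if $D(e)$ is empty. Parallel edges are allowed. We call $H$ *acyclic* if its nodes can be ordered so that each origin precedes the corresponding destinations.

A *flow* for supplies $q\ge0$ is a vector $f\in\mathbb R^E_{\ge0}$ such that
$$\sum_{e:\,o(e)=v}f_e=q_v+\sum_{e:\,v\in D(e)}f_e\qquad\forall v\in V.\tag{2.1}$$
Capacities are not part of this definition. They are introduced in section 5.

**Definition 2.1.** A *$K$-scenario graph* is an acyclic F-graph in which each node $v$ has a nonempty *scenario set* $\Omega(v)\subseteq\{1,\dots,K\}$. For every edge $e$, the sets $\Omega(w)$ with $w\in D(e)$ must be pairwise disjoint subsets of $\Omega(o(e))$.

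The stochastic network flow problem of [8] has this form whenever its scenario tree has $K$ leaves. A node is a triple $(t,n,v)$, where $t$ is a time period, $v$ is a location, and $n$ is a class of scenarios that cannot be distinguished at time $t$. Its scenario set is $n$. An edge represents a single decision shared by all scenarios in $n$, so nonanticipativity is built in. Under each of these scenarios the edge arrives at no more than one node, which gives the disjointness condition. Supplies, costs, capacities, travel times, and destinations may all be random. Definition 2.1 also allows an arbitrary acyclic network within each stage.

**Lemma 2.2.** *A flow $f$ in a $K$-scenario graph can be written as $\sum_i\mu_i\chi_i$ with at most $|V|+|E|$ terms. Here $\mu_i>0$, each $\chi_i$ is a $0/1$ flow for a unit supply at one node $v_i$, and $\sum_{i:v_i=v}\mu_i=q_v$. In particular, no edge carries more than the total supply.*

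*Proof.* Start at a node with positive supply and choose an outgoing edge with positive flow. Do the same at each of its destinations, and continue recursively. This is possible by (2.1). No node is reached twice, because $H$ is acyclic and different branches have disjoint scenario sets.

Subtract the largest multiple of this compath that leaves the flow and the supply nonnegative. An edge value or a supply becomes zero. Repeat until no supply remains, at which point acyclicity forces the remaining flow to be zero. ∎

## 3. Linkages, schemes, and bundles

In this section we work in an ordinary acyclic directed graph, possibly with parallel arcs. We fix a power of two $\lambda\ge1$. Inequalities between vectors are entrywise, and a scalar stands for a constant vector.

For a vector $h$ on the arcs, $\partial h(v)$ is the outflow minus the inflow at $v$. A *terminal* is an object located at a node, and several terminals may share a node. We write $\mathbf 1_s$ for the unit vector at the location of terminal $s$, and $\mathbf 1_S=\sum_{s\in S}\mathbf 1_s$. A *linkage* $(F,S,T)$ consists of a nonnegative integral arc vector $F$ and sets of terminals $S$ (the sources) and $T$ (the sinks) with $\partial F=\mathbf 1_S-\mathbf 1_T$.

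**Definition 3.1.** A *scheme* for $(F,S,T)$ is a bijection $\pi:S\to T$ together with a family of nonempty subsets of $S$, called *bundles*.

- The scheme has *size at most $M$* if every bundle has at most $M$ elements and every source is in at most $M$ bundles.
- A signing $\sigma:S\to\{-1,1\}$ is *balanced* if $|\sigma(B)|\le\sqrt{\lambda|B|}$ for every bundle $B$, where $\sigma(B)=\sum_{s\in B}\sigma(s)$.
- A *correction* for $\sigma$ is an arc vector $z$ with
$$F+z\ge0,\qquad\partial z=\sum_{s\in S}\sigma(s)(\mathbf 1_s-\mathbf 1_{\pi(s)}).$$
- The scheme has *error $(\alpha,\beta)$* if every balanced signing has a correction with $|z|\le\alpha F+\beta$.

If $z$ is a correction, then $(F+z)/2$ is a nonnegative flow from the set of positive sources to its image under $\pi$. We do not require a directed path from $s$ to $\pi(s)$.

### 3.1. Splitting a linkage into three phases

After a bounded change, a linkage can be split into a small gathering phase, a middle phase that moves in large blocks, and a small scattering phase.

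**Lemma 3.2.** *Let $(F,S,T)$ be a linkage and let $\Delta\ge2$ be an integer. There are linkages $(X,S,S')$, $(G,S',T')$, and $(Y,T',T)$ such that*

1. *$|X+G+Y-F|\le48\Delta$;*
2. *every entry of $G$ is a multiple of $\Delta$;*
3. *$X\le F/16+6\Delta$ and $Y\le F/16+6\Delta$.*

*Proof.* Let $W=48\Delta$.

*Step 1: An auxiliary forest.* Consider the arcs whose values are not multiples of $W$. While they contain an undirected cycle, push flow around it until one of its values first reaches a multiple of $W$. We obtain an integral vector $F'$ with
$$\partial F'=\partial F,\qquad W\lfloor F/W\rfloor\le F'\le W\lceil F/W\rceil.$$
Write $F'=W\ell+r$, where $\ell$ is integral and $|r|\le W/2$. Then $0\le\ell\le F/W+1$, the support of $r$ is a forest, and $r_e<0$ implies $\ell_e\ge1$.

Give each arc of this forest the value $p_e=|r_e|$, and reverse it if $r_e<0$. For each source, add an arc of value one from a new leaf to its location. For each sink, add an arc of value one from its location to a new leaf. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the arcs of this auxiliary forest that enter and leave an original node $v$, and put $k_v=\partial\ell(v)$. Using $p(\cdot)$ for sums over arcs, we have
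$$p(\mathrm{in}(v))-p(\mathrm{out}(v))=Wk_v.\tag{3.1}$$

*Step 2: Labels.* A *label* for a value $p$ is a pair of integers $(x,y)\in[0,3\Delta]^2$ such that $p-x-y$ is a nonnegative multiple of $\Delta$. We will label the forest so that source arcs get $(1,0)$, sink arcs get $(0,1)$, and every original node satisfies
$$x(\mathrm{in}(v))-x(\mathrm{out}(v))\ \ge\ 3\Delta k_v\ \ge\ y(\mathrm{in}(v))-y(\mathrm{out}(v)).\tag{3.2}$$

Root each tree at an original node and work away from the root. At a node $v$, the arc joining $v$ to its parent is already labeled, if there is one. We must label the arcs joining $v$ to its children.

The requirements are unchanged if we reverse all arcs, exchange $x$ with $y$, and negate $k_v$. We may therefore assume either that $k_v>0$, or that $k_v=0$ and no parent arc enters $v$. Define $p_0$, $(x_0,y_0)$, and $m$ as follows.

- If there is no parent arc, let $p_0=x_0=y_0=0$ and $m=k_v$.
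- If the parent arc leaves $v$, let $p_0$ and $(x_0,y_0)$ be its value and label, and let $m=k_v$.
- If the parent arc enters $v$ with value $p'$ and label $(x',y')$, let $p_0=W-p'$, $(x_0,y_0)=(3\Delta-x',3\Delta-y')$, and $m=k_v-1$.

In each case $m\ge0$ and $(x_0,y_0)$ is a label for $p_0$. In the last case this uses $p_0\ge24\Delta$.

Let $I$ and $O$ be the child arcs entering and leaving $v$. Equation (3.1) becomes
$$p(I)=p(O)+p_0+mW.\tag{3.3}$$
Give each $e\in O$ the label $(0,\,p_e\bmod\Delta)$. Then (3.2) is equivalent to
$$x(I)\ge x_0+3\Delta m,\qquad y(I)\le y(O)+y_0+3\Delta m.\tag{3.4}$$

Suppose first that $m\ge1$. Put $y_e=0$ on $I$. Call $e\in I$ *large* if $p_e\ge2\Delta$. For a large arc choose $x_e\in[2\Delta,3\Delta)$ congruent to $p_e$ modulo $\Delta$, and for any other arc put $x_e=p_e$. Let $j$ be the number of large arcs. If $j\ge2m+1$, then
$$x(I)\ge4\Delta m+2\Delta\ge3\Delta m+x_0.$$
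If $j\le2m$, then by (3.3) the other arcs of $I$ have total value at least $p_0+(2m-j)W/2$. Hence $x(I)\ge p_0+4\Delta m\ge x_0+3\Delta m$. In both cases (3.4) holds.

Now suppose that $m=0$. Start with the labels $(p_e\bmod\Delta,\,0)$ on $I$. If $x(I)\ge x_0$, we are done. Otherwise let $d=x_0-x(I)$. The remainders $p_e-x_e$ on $I$ are multiples of $\Delta$, and by (3.3) their sum is at least $d$. We can therefore take $\lceil d/\Delta\rceil$ blocks of $\Delta$ units from them. Add $d$ of these units to the $x$-values of their arcs and the rest to the $y$-values.

Now $x(I)=x_0\le3\Delta$ and $y(I)<\Delta$, so all the pairs are labels. Reducing (3.3) modulo $\Delta$ gives $y(I)\equiv y(O)+y_0$. The right side is nonnegative and $0\le y(I)<\Delta$, so $y(I)\le y(O)+y_0$. This proves (3.4).

In all cases a child arc of value one gets $(1,0)$ if it enters $v$ and $(0,1)$ if it leaves $v$. Thus the source and sink arcs have the required labels.

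*Step 3: The three phases.* On each original arc define
$$X_e=3\Delta\ell_e\pm x_e,\qquad Y_e=3\Delta\ell_e\pm y_e,\qquad G_e=42\Delta\ell_e\pm(p_e-x_e-y_e).$$
The sign is that of $r_e$, and the second terms are omitted when $r_e=0$. These vectors sum to $F'$. They are nonnegative because a minus sign occurs only when $\ell_e\ge1$. Properties 1–3 follow from the bounds on $F'$, $\ell$, and the labels.

Finally, (3.2) says that $\partial X\le\mathbf 1_S$ and $-\partial Y\le\mathbf 1_T$. Choose terminal sets with $\mathbf 1_{S'}=\mathbf 1_S-\partial X$ and $\mathbf 1_{T'}=\mathbf 1_T+\partial Y$. Then $\partial G=\mathbf 1_{S'}-\mathbf 1_{T'}$. ∎

### 3.2. Linkages with no small values

An arc with a large value can carry a correction in either direction. The middle phase can therefore be treated as an undirected network.

**Lemma 3.3.** *Let $\delta=2^{-k}$ for an integer $k\ge1$, and let $M=\lambda/\delta^2$. Suppose that every nonzero arc value of a linkage $(G,S,T)$ is at least $8\lambda/\delta$. Then the linkage has a scheme with error $(\delta,4\lambda/\delta)$ in which each bundle has at most $M$ elements and each source is in at most $2(1+\log M)$ bundles.*

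*Proof.* Delete the arcs with $G_e=0$, and write $M=2^m$. We proceed in rounds $j=0,\dots,m$. At the start of round $j$ there are disjoint active groups of sources and disjoint active groups of sinks. Each group has $2^j$ elements and is located at one node. There is also an integral, possibly signed, vector $h^j$ with
$$|h^j|\le G/2^j+1,$$
such that $\partial h^j(v)$ is the number of source groups at $v$ minus the number of sink groups at $v$. Initially the groups are singletons and $h^0=G$.

Let $j<m$. Take the arcs on which $h^j$ is odd, ignore their directions, and attach a pendant edge at the location of each group. Every original node now has even degree. Hence the odd arcs split into cycles and into paths, possibly of length zero, that pair up all the groups. We treat each pair as follows.

- For two source groups, direct the path from the first to the second and assign it to the first. Their union becomes a new group at the location of the second.
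- For two sink groups, direct the path from the second to the first and assign it to the first. Their union becomes a new group at the location of the second.
- For a source group and a sink group, direct the path toward the sink group and assign it to the source group. Define $\pi$ as any bijection between the two groups, and deactivate both.

Orient the cycles arbitrarily. Let $u$ be the sum of the signed incidence vectors of the paths and cycles. Then $h^{j+1}=(h^j-u)/2$ is integral and has the required properties for the new groups.

In round $m$, reverse the arcs on which $h^m$ is negative and take a path decomposition. It matches the remaining source groups to the remaining sink groups, with at most $G_e/M+1$ paths using arc $e$. Treat these pairs as in the third case. This completes the definition of $\pi$.

The bundle of a path is its assigned group if that is a source group. Otherwise it is the preimage of the assigned group under $\pi$. Each source is in at most two bundles per round. The paths whose bundles contain $s$ form a walk from $s$ to $\pi(s)$: follow the paths of source groups in increasing order of rounds, and then those of sink groups in decreasing order.

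Given a balanced $\sigma$, multiply the signed incidence vector of each path by $\sigma(B)$, where $B$ is its bundle. Let $z$ be the sum of these vectors. By the preceding observation, $\partial z$ has the required value. Each arc is used by at most one path in each round before the last, so
$$|z_e|\le\sum_{j<m}\sqrt{\lambda2^j}+\Big(\frac{G_e}M+1\Big)\sqrt{\lambda M}\le\delta G_e+\frac{4\lambda}\delta\le G_e.$$
Thus $G+z\ge0$, and $z$ is a correction with the stated error. ∎

### 3.3. General linkages

**Theorem 3.4.** *Let $\delta=2^{-k}$ for an integer $k\ge0$. Every linkage has a scheme of size at most $M=\lambda/\delta^2$ and error $(2\delta,\,1400\lambda/\delta)$.*

*Proof.* We use induction on $k$. For $k\le1$, decompose $F$ into unit paths, let $\pi$ match their ends, and use no bundles. Weighting each path by the sign of its source gives a correction with $|z|\le F\le2\delta F$.

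For $k\ge2$, apply Lemma 3.2 with $\Delta=8\lambda/\delta$. Use Lemma 3.3 for $G$. For $X$ and $Y$, use the induction hypothesis with $k-2$, which gives size at most $M/16$ and error $(8\delta,350\lambda/\delta)$.

Let $\pi$ be the composition of the three bijections $S\to S'\to T'\to T$, and pull all bundles back to $S$. Each bundle has at most $M$ elements. Since $M\ge16$, the number of bundles containing a given source is at most
$$M/8+2(1+\log M)\le M.$$

A balanced signing of $S$ induces balanced signings for the three schemes. Let $z^X,z^G,z^Y$ be their corrections, and put
$$z=(X+G+Y-F)+z^X+z^G+z^Y.$$
Then $F+z$ is a sum of three nonnegative vectors. The terms at $S'$ and $T'$ cancel in $\partial z$, so $z$ is a correction. Using $X+Y\le F/8+12\Delta$, $G\le F+48\Delta$, and $\delta\le1/4$, we obtain
$$\begin{aligned}|z|&\le48\Delta+8\delta(X+Y)+\delta G+704\lambda/\delta\\&\le2\delta F+(48+144\delta)\Delta+704\lambda/\delta\\&\le2\delta F+1376\lambda/\delta.\end{aligned}$$
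This completes the induction. ∎

## 4. Rounding a stochastic flow

We now return to a $K$-scenario graph $H$.

### 4.1. From flows to linkages

Call an edge *plain* if it has exactly one destination and that destination has the same scenario set as its origin. Call all other edges *special*. Every destination of a special edge has a strictly smaller scenario set than its origin. For each scenario set $n$ that occurs, the nodes with that set and the plain edges between them form an ordinary acyclic graph $\Gamma_n$.

Given an integral flow $F$, create terminals as follows. Each unit of supply gives a *root source* at its node. Each special edge $e$ has $F_e$ *copies*, and each copy gives one sink at $o(e)$ and one source at every node of $D(e)$. We identify a copy with its sink. A terminal inherits the scenario set of its node. By (2.1), the restriction of $F$ to $\Gamma_n$ is a linkage for the terminals located there.

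Let $\pi$ be a bijection from the sources to the sinks that preserves scenario sets. The *children* of a source $s$ are the sources created by the copy $\pi(s)$.

**Lemma 4.1.** *The child relation partitions the sources into trees, one for each root source. The sources in a tree have distinct scenario sets, and there are at most $2K-1$ of them.*

*Proof.* A source that is not a root has exactly one parent, whose scenario set is strictly larger. This gives the trees. Siblings have disjoint scenario sets. The sets in one tree are therefore distinct, nonempty, and pairwise nested or disjoint. Such a family of subsets of $\{1,\dots,K\}$ has at most $2K-1$ members. ∎

### 4.2. Halving a flow

We use the following form of the Lovász local lemma. Suppose that each of finitely many events is determined by some of a finite set of independent variables. Suppose also that each event has probability at most $p$ and shares variables with at most $d$ others, where $d\ge1$. If $\mathrm e\,p(d+1)\le1$, then some assignment avoids all the events. The algorithm of Moser and Tardos [15] finds one with an expected number of resamplings that is at most the number of events.

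**Lemma 4.2.** *There is an absolute constant $C_1$ with the following property. Let $q\ge0$ be integral, let $F$ be an integral flow for supplies $2q$, and let $\delta=2^{-k}$ for an integer $k\ge0$. Then there is an integral flow $g$ for supplies $q$ with*
$$|2g-F|\le2\delta F+\frac{C_1}\delta\log\frac{2K}\delta.$$

*Proof.* Let $\lambda$ be the least power of two that is at least $64\log(2K/\delta)$, and let $M=\lambda/\delta^2$. Apply Theorem 3.4 in each $\Gamma_n$, and let $\pi$ be the union of the bijections.

For each special edge $e$, divide its copies into at most $F_e/M+1$ blocks of at most $M$ copies. Add the preimages of these blocks under $\pi$ as further bundles. Each source is now in at most $M+1$ bundles. All members of a bundle have the same scenario set, so by Lemma 4.1 a bundle meets each tree at most once.

At each node $v$, pair the $2q_v$ trees whose root sources are located there. Independently for each pair, choose one of its two trees uniformly at random. Set $\sigma=1$ on that tree and $\sigma=-1$ on the other.

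For a bundle $B$, the sum $\sigma(B)$ is a sum of at most $|B|$ independent uniform signs, since contributions from paired trees cancel. Hoeffding's inequality gives
$$\Pr\big[\,|\sigma(B)|>\sqrt{\lambda|B|}\,\big]\le2\mathrm e^{-\lambda/2}.$$
A bundle meets at most $M$ pairs, and a pair contains fewer than $4K$ sources. We may therefore take $d+1=8KM^2$ in the local lemma. Its condition becomes
$$16\,\mathrm e\,\lambda^2\cdot K\delta^{-4}\le\mathrm e^{\lambda/2}.$$
This holds because our choice of $\lambda$ makes both $16\,\mathrm e\,\lambda^2$ and $K\delta^{-4}$ at most $\mathrm e^{\lambda/4}$. Fix an outcome that is balanced on every bundle.

For a special edge $e$, let $g_e$ be the number of its copies whose preimages are positive. Summing over its blocks gives
$$|2g_e-F_e|\le(F_e/M+1)\sqrt{\lambda M}=\delta F_e+\lambda/\delta.$$

In each $\Gamma_n$, take the correction $z$ provided by Theorem 3.4. The vector $(F+z)/2$ is a nonnegative flow from the positive sources to their images, so its net outflows are integral. By the ordinary integrality theorem, its entries can be rounded up or down without changing these net outflows. This defines $g$ on the plain edges, with
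$$|2g-F|\le2\delta F+1400\lambda/\delta+2.$$

It remains to check conservation. Children have the same sign as their parent, so the number of positive sources at $v$ is $q_v$ plus the sum of $g$ over the special edges entering $v$. The number of sinks at $v$ with positive preimages is the sum of $g$ over the special edges leaving $v$. The net outflow of $g$ on plain edges is the difference of these two numbers, which is (2.1). ∎

### 4.3. The rounding theorem

**Lemma 4.3.** *There is an absolute constant $C_2\ge1$ with the following property. For every flow $f$ with integral supplies and every $0<\varepsilon\le1$, there is an integral flow $g$ for the same supplies with*
$$|g-f|\le\varepsilon f+C_2\,\varepsilon^{-1}\log(2K/\varepsilon).$$
*For rational data, $g$ can be found in expected polynomial time.*

*Proof.* Let $\nu=|V|+|E|$, and decompose $f$ as in Lemma 2.2. Set aside the integral flow $\bar g=\sum_i\lfloor\mu_i\rfloor\chi_i$. The remainder $f'=f-\bar g\le f$ has integral supplies $q'$ whose sum is at most $\nu$.

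Let $J=\lceil\log\nu\rceil$. Round the remaining weights up or down to multiples of $2^{-J}$, preserving their sum at each node. This gives a flow $f^J$ for $q'$ such that $2^Jf^J$ is integral and $|f^J-f'|\le1$.

For $j=J,\dots,1$, let $\delta_j$ be the largest power of two that is at most $\varepsilon2^{-j/2}/20$. Apply Lemma 4.2 to $2^jf^j$ with parameter $\delta_j$, and divide the result by $2^{j-1}$. We obtain a flow $f^{j-1}$ for $q'$ such that $2^{j-1}f^{j-1}$ is integral and
$$|f^{j-1}-f^j|\le2\delta_jf^j+\beta_j,\qquad\beta_j=\frac{C_1}{2^j\delta_j}\log\frac{2K}{\delta_j}.$$
We have $\sum_j2\delta_j\le\varepsilon/4$ and
$$\beta:=\sum_j\beta_j\le\frac{40C_1}\varepsilon\sum_{j\ge1}2^{-j/2}\log\frac{80K2^{j/2}}\varepsilon=O\Big(\frac1\varepsilon\log\frac{2K}\varepsilon\Big).$$

Fix an edge $e$ and let $\rho=\max_j|f^j_e-f'_e|$. Summing the changes gives $\rho\le1+(\varepsilon/4)(f'_e+\rho)+\beta$. Hence $\rho\le\varepsilon f_e+2(1+\beta)$, and $g=\bar g+f^0$ has the required properties.

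We turn to the running time. If $\varepsilon\le1/\nu$, we can instead round the weights $\mu_i$ directly to integers, preserving their sum at each node. The error is at most $\nu\le1/\varepsilon$. Otherwise every $1/\delta_j$ is polynomial in $\nu$. Each flow passed to Lemma 4.2 has total supply at most $2\nu^2$, and so has polynomially many terminals. The recursion in Theorem 3.4 makes $O(1/\delta_j)$ calls, and it does not increase the number of sources in a linkage. Each call consists of cycle canceling, labeling a forest, and path decompositions. The signs are found by the algorithm of [15]. ∎

To include costs, we adapt the argument of [20, Theorem 2.2] to an error bound that depends on the flow.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $f$ be a flow for nonnegative integral supplies in a $K$-scenario graph, let $c\in\mathbb R^E$, and let $0<\varepsilon\le1$. Then there is an integral flow $g$ for the same supplies such that $c^\top g\le c^\top f$, $g_e=0$ whenever $f_e=0$, and*
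$$|g_e-f_e|\le\varepsilon f_e+\frac C\varepsilon\log\frac{2K}\varepsilon\qquad\forall e\in E.$$
*For rational data, $g$ can be found by a randomized algorithm in expected polynomial time.*

*Proof.* Delete the edges with $f_e=0$. Let $\beta$ be the additive term of Lemma 4.3 for the parameter $\varepsilon/4$, and put $b=\varepsilon f/2+2\beta$. Let $y$ minimize $c^\top y$ over all flows for the same supplies with $|y-f|\le b$.

Apply Lemma 4.3 with parameter $\varepsilon/4$ to $y$, using only the edges in its support. The result $g$ vanishes wherever $y$ does, and
$$|g-y|\le\frac\varepsilon4(f+b)+\beta\le b.$$
Thus $|g-f|\le2b=\varepsilon f+4\beta$, which is the claimed error bound.

For small $\theta>0$, the vector $y'=y+\theta(f-g)$ satisfies (2.1). It is nonnegative because $g$ vanishes wherever $y$ does. Moreover,
$$|y'-f|=|(1-\theta)(y-f)+\theta(y-g)|\le b.$$
The optimality of $y$ gives $c^\top y'\ge c^\top y$, that is, $c^\top g\le c^\top f$. ∎

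## 5. Strength of the linear relaxation

Fix a $K$-scenario graph with nonnegative integral supplies, and suppose that some edges $e$ have capacities $a_e\ge0$. Let $\mathscr P$ be the polytope of flows that respect these capacities, and let $\mathscr P_{\mathrm{int}}$ be the convex hull of its integral points. With $C$ as in Theorem 4.4 and $0<\varepsilon\le1$, define
$$N=\lceil2+C\log(2K)\rceil,\qquad U(\varepsilon)=\frac{4C}{\varepsilon^2}\log\frac{4K}\varepsilon.$$

**Corollary 5.1.** *Let $f\in\mathscr P$ and $c\in\mathbb R^E$.*

1. *If all capacities are at least $U(\varepsilon)$, there is an integral flow $g$ with $c^\top g\le c^\top f$ and $g_e\le(1+\varepsilon)a_e$ on every capacitated edge.*
2. *If all capacities are integral, there is an integral flow $g$ with $c^\top g\le c^\top f$ and $g_e\le Na_e$ on every capacitated edge.*

*Proof.* Apply Theorem 4.4 with the parameters $\varepsilon/2$ and $1$, respectively. An edge of capacity zero has $f_e=0$ and so receives no flow. ∎

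Following [8], we call the problem *semi-uncapacitated* if every node has an uncapacitated outgoing edge. Let $\Phi$ consist of one such edge for each node. By acyclicity there is a unique flow $f^\Phi$ supported on $\Phi$, and it is integral. For these problems we can avoid violating capacities altogether.

**Theorem 5.2.** *For a semi-uncapacitated problem, the containments*
$$\gamma\mathscr P+(1-\gamma)f^\Phi\subseteq\mathscr P_{\mathrm{int}}\subseteq\mathscr P\tag{5.1}$$
*hold in each of the following cases:*

1. *$\gamma=1-\varepsilon$, and all capacities are at least $U(\varepsilon)$;*
2. *$\gamma=N^{-(2K-1)}$, and all capacities are integral.*

*Proof.* Only the first containment needs proof. Let $f\in\mathscr P$.

In case 1, let $f'=(1-\varepsilon)f+\varepsilon f^\Phi$. For any $c$, Theorem 4.4 with parameter $\varepsilon/2$ gives an integral flow $g$ with $c^\top g\le c^\top f'$. On each capacitated edge,
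$$g_e\le(1+\varepsilon/2)(1-\varepsilon)a_e+\varepsilon a_e/2\le a_e.$$
No hyperplane can therefore separate $f'$ from the polytope $\mathscr P_{\mathrm{int}}$.

In case 2, the same separation argument and Corollary 5.1 show that $f$ is a convex combination of integral flows $g$ with $g_e\le Na_e$ on capacitated edges. It suffices to prove that $\gamma g+(1-\gamma)f^\Phi\in\mathscr P_{\mathrm{int}}$ for each such $g$.

Create the terminals of subsection 4.1 for $g$. Add one new node to each $\Gamma_n$. Join it to each source by an arc of value one, and for each special edge $e$ leaving $\Gamma_n$, join $o(e)$ to it by an arc of value $g_e$. This gives an integral circulation $h$. By repeated use of the ordinary integrality theorem, $h$ is a sum of $N$ integral circulations between $\lfloor h/N\rfloor$ and $\lceil h/N\rceil$. Regard these as colors. Each color respects the capacities of the plain and special edges that it uses.

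Decompose each color into paths from sources to copies of special edges. These paths define a bijection $\pi$, and hence the trees of Lemma 4.1. The paths and copies of one tree form an integral flow for one unit of supply, and these flows sum to $g$.

Choose a uniformly random color for each $\Gamma_n$, independently. Call a tree *eligible* if all of its paths have the chosen colors. By Lemma 4.1, this has probability at least $\gamma$. Using a further independent coin for each tree, keep eligible trees so that each tree is kept with overall probability exactly $\gamma$. Route the supply of every other tree along $\Phi$. The result is always an integral point of $\mathscr P$, and its expectation is $\gamma g+(1-\gamma)f^\Phi$. ∎

The formulation $\mathscr P_3$ of [8, section 6.1] is obtained by omitting the coordinates in $\Phi$, which sends $f^\Phi$ to the origin. In those coordinates (5.1) reads
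$$\gamma\mathscr P_3\subseteq\operatorname{conv}\big(\mathscr P_3\cap\mathbb Z^{E\setminus\Phi}\big)\subseteq\mathscr P_3.$$
In case 1, the proof also gives an expected polynomial-time algorithm. It finds a feasible integral flow whose saving over $f^\Phi$ is at least $1-\varepsilon$ times the largest saving of any fractional solution.

## 6. Lower bounds

We first show that the additive term of Theorem 4.4 and the threshold $U(\varepsilon)$ of Theorem 5.2 have the correct order. In the range considered here, $\log(4K/\varepsilon)=O(\log K)$.

**Theorem 6.1.** *Let $K$ be sufficiently large and let $K^{-1/5}\le\varepsilon\le1/4$.*

1. *There is a flow $f$ with integral supplies in a $K$-scenario graph such that every integral flow $g$ for these supplies satisfies $g_e>(1+\varepsilon)f_e+\frac{\log K}{400\varepsilon}$ on some edge.*
2. *There is a semi-uncapacitated problem on a $K$-scenario graph, with integral capacities of at least $\frac{\log K}{400\varepsilon^2}$, for which (5.1) fails with $\gamma=1-\varepsilon$.*

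*Proof.* Let $n$ be the largest even integer that is at most $\log K/(160\varepsilon^2)$, and let $t=\lfloor\varepsilon n\rfloor+1$. For large $K$,
$$n\ge\frac{\log K}{200\varepsilon^2},\qquad\varepsilon n<t\le2\varepsilon n\le n/2.$$

Choose $s^1,\dots,s^K$ independently and uniformly from $\{-1,1\}^n$. We use the standard bounds $\binom nj\ge2^{nH_2(j/n)}/(n+1)$ and $H_2(x)\ge4x(1-x)$, where $H_2$ is the binary entropy. They show that $s^\omega$ agrees with a fixed sign vector in at least $n/2+t$ coordinates with probability at least
$$\frac{2^{-4t^2/n}}{n+1}\ge\frac{K^{-1/10}}{n+1}.$$
The probability that some sign vector has no such $s^\omega$ is at most $2^n\exp(-K^{9/10}/(n+1))$. This is less than one for large $K$, because $n\le K^{2/5}\log K$. Fix a choice for which every sign vector has such an $s^\omega$.

Create nodes $u_1,\dots,u_n$, each with unit supply and scenario set $\{1,\dots,K\}$. For each scenario $\omega$, create a node $w_\omega$ with no supply, scenario set $\{\omega\}$, and a delivery edge $d_\omega$. Node $u_i$ has two outgoing edges, one for each sign. The destinations of such an edge are the nodes $w_\omega$ for which $s^\omega_i$ has that sign.

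Let $f$ be $1/2$ on the edges leaving the $u_i$, so that it is $n/2$ on each $d_\omega$. An integral flow chooses a sign vector, and its value on $d_\omega$ is the number of agreements with $s^\omega$. Some $d_\omega$ therefore carries at least
$$n/2+t>(1+\varepsilon)n/2+\varepsilon n/2.$$
This proves part 1.

For part 2, give each $d_\omega$ capacity $n/2$. Add an uncapacitated delivery edge at every node, and let $\Phi$ be the set of added edges. Suppose that $(1-\varepsilon)f+\varepsilon f^\Phi$ is a convex combination of feasible integral flows. None of them uses an added edge at a node $w_\omega$, and at least one sends at most $\varepsilon n$ units along the added edges at the $u_i$. Reassign these units to arbitrary signs. The resulting flow places at most $n/2+\varepsilon n<n/2+t$ units on every $d_\omega$, a contradiction. ∎

The relative term in Theorem 4.4 is also needed.

**Proposition 6.2.** *For every integer $k\ge1$ there is a flow $f$ with integral supplies in a $3$-scenario graph such that every integral flow for these supplies differs from $f$ by at least $k/6$ on some edge.*

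*Proof.* Let $n=3^k$. Newman and Nikolov [16, Theorem 1] construct three permutations of $\{1,\dots,n\}$ with the following property: for every $\pm1$ coloring, some prefix of one permutation has a sum of absolute value at least $k/3+1$.

For each $\omega\in\{1,2,3\}$, create a directed path with scenario set $\{\omega\}$ that ends in a delivery edge. Its nodes represent $1,\dots,n$ in the order of the $\omega$th permutation. For each $i$, create a node with unit supply and scenario set $\{1,2,3\}$. Give it a delivery edge and an edge $e_i$ whose destinations are the three representatives of $i$.

Let $f$ divide each unit of supply equally between its two edges. An integral flow $g$ defines the coloring $i\mapsto2g_{e_i}-1$. The values of $g-f$ along the three paths are half of the prefix sums of this coloring. ∎

## 7. Conclusion

Once a fixed relative error is allowed, the worst-case additive error in rounding an acyclic stochastic flow is logarithmic in the number of scenarios. The size of the network and the length of the horizon play no role. For semi-uncapacitated problems with large capacities, the inequalities studied in [8] consequently describe the convex hull of integral solutions up to a factor close to one.

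Two gaps remain for small capacities. First, Corollary 5.1 may exceed unit capacities by a factor $O(\log K)$, and we do not know whether $O(\log K/\log\log K)$ is attainable. Second, the factor in case 2 of Theorem 5.2 decays faster than exponentially in $K$. It would be interesting to know whether an inverse polynomial factor suffices.

## References

[1] M. O. Ball, R. Hoffman, A. R. Odoni, and R. Rifkin, *A stochastic integer program with dual network structure and its application to the ground-holding problem*, Oper. Res., 51 (2003), pp. 167–171.

[2] É. Bamas, S. Li, and L. Rohwedder, *Randomized rounding over dynamic programs*, arXiv:2511.03490, 2025.

[3] K. Bérczi, T. Schwarcz, and Y. Yamaguchi, *List coloring of two matroids through reduction to partition matroids*, SIAM J. Discrete Math., 35 (2021).

[4] C. Chekuri, S. Khanna, and F. B. Shepherd, *The all-or-nothing multicommodity flow problem*, SIAM J. Comput., 42 (2013).

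[5] E. Cohen, *Approximate max-flow on small depth networks*, SIAM J. Comput., 24 (1995).

[6] J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, and R. Weismantel, *Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity*, arXiv:2012.11742, 2020.

[7] A. S. Estes and M. O. Ball, *Equity and strength in stochastic integer programming models for the dynamic single airport ground-holding problem*, Transp. Sci., 54 (2020).

[8] A. S. Estes and M. O. Ball, *Facets of the stochastic network flow problem*, SIAM J. Optim., 30 (2020), pp. 2355–2378.

[9] G. D. Glockner and G. L. Nemhauser, *A dynamic network flow problem with uncertain arc capacities: Formulation and problem structure*, Oper. Res., 48 (2000), pp. 233–242.

[10] R. G. Jeroslow, K. Martin, R. L. Rardin, and J. Wang, *Gainfree Leontief substitution flow problems*, Math. Program., 57 (1992), pp. 375–414.

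[11] N. Kong, A. J. Schaefer, and S. Ahmed, *Totally unimodular stochastic programs*, Math. Program., 138 (2013), pp. 1–13.

[12] M. Leichter, B. Moseley, and K. Pruhs, *An efficient reduction of a gammoid to a partition matroid*, in Proceedings of the 29th European Symposium on Algorithms, 2021.

[13] T. Leighton, C.-J. Lu, S. Rao, and A. Srinivasan, *New algorithmic aspects of the local lemma with applications to routing and partitioning*, SIAM J. Comput., 31 (2001).

[14] A. Linhares and C. Swamy, *Approximating min-cost chain-constrained spanning trees: A reduction from weighted to unweighted problems*, Math. Program., 172 (2018).

[15] R. A. Moser and G. Tardos, *A constructive proof of the general Lovász local lemma*, J. ACM, 57 (2010), article 11.

[16] A. Newman and A. Nikolov, *A counterexample to Beck's conjecture on the discrepancy of three permutations*, arXiv:1104.2922, 2011.

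[17] P. Raghavan and C. D. Thompson, *Randomized rounding: A technique for provably good algorithms and algorithmic proofs*, Combinatorica, 7 (1987), pp. 365–374.

[18] A. Srinivasan, *An extension of the Lovász local lemma, and its applications to integer programming*, SIAM J. Comput., 36 (2006).

[19] R. Sun, O. V. Shylo, and A. J. Schaefer, *Totally unimodular multistage stochastic programs*, Oper. Res. Lett., 43 (2015), pp. 29–33.

[20] C. Swamy, V. Traub, L. Vargas Koch, and R. Zenklusen, *Unsplittable cost flows from unweighted error-bounded variants*, arXiv:2510.21287, 2025.
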